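# How Much of the Blanket Should Privacy Segments Share? Estimating Rare and Common Items Together in the Multi-message Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** In segmented shuffle aggregation, each user picks one of $K$ privacy levels, and all levels hide under one blanket of noise messages. The best weighting of the levels depends on the unknown frequency of the item being counted. We ask how close one round of data messages can come to the central optimum at every frequency simultaneously, and we answer exactly under concentrated differential privacy with small budgets. The optimal worst-case factor in mean squared error is an explicit constant $C_K$, with $C_2=4/3$, $C_3=25/16$, and $C_K\uparrow4$. A protocol with nested blankets attains it, and no blanket protocol does better. In comparison, one shared blanket with fixed weights can lose a factor $\Omega(n^{1/3})$ for $n$ users, and one blanket per level loses $K$. If the randomizers must be fixed before the levels are counted, the optimal factor is $(1+o(1))(\ln K)^2/\pi^2$.

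## 1 Introduction

The multi-message shuffle model of differential privacy (DP) hides input-dependent messages among input-independent *blanket* messages. Wang et al. [1] extend it to users who choose among several privacy levels. Their server first collects an anonymous histogram of the levels. It then fixes one blanket for everybody and one sampling rate per level. They attribute their gain over separate per-level protocols to this sharing of noise.

Sharing also has a cost. Once the levels are merged into one count, their weights are frozen, and the right weights depend on the item. Consider $l^6$ conservative users with budget $l^{-3}$ and $l^4$ liberal users with budget $1$. For a common item, the conservative users give squared error of order $l^{-6}$, while sampling error limits the liberal users to $l^{-4}$. For a very rare item, the conservative users still give $l^{-6}$, but the liberal users give $l^{-8}$.

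We therefore ask: *how should the segments share their blanket so that one round of messages serves every frequency?* There are two challenges.

- *Reweighting after shuffling.* The server must be able to discard liberal users after seeing the messages, without paying for a separate blanket at every level.
- *Arbitrary encodings.* A lower bound must allow any message alphabet, correlated blanket messages, and nonlinear, biased analyzers.

Our contributions are the following.

- We give a protocol with nested blankets. For all budgets at most $1$, its error is within an absolute constant of the central benchmark at every frequency in $[0,1/2]$. Its expected communication per user does not grow with $n$.
- We determine the optimal constant for every $K$ in the limit of small budgets.
- We quantify the value of the level histogram, and the loss from sharing everything or nothing (Table 1).

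**Table 1.** Worst-case loss in mean squared error. The first four rows are limits for small budgets.

| Approach | Loss | Result |
|---|---|---|
| Trusted curator | $1$ | Corollary 1 |
| Best blanket protocol | $C_K<4$ | Theorems 3, 4 |
| Best blanket protocol fixed before the levels are counted | $(1+o(1))(\ln K)^2/\pi^2$ | Theorem 5 |
| One blanket per level | $K$ | Proposition 2 |
| Fixed weights, as in [1] | $\Omega(n^{1/3})$ | Proposition 3 |

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 develops an analyzer that adapts to the frequency. Section 5 presents the protocol, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Works

### 2.1 Shuffle Model of Differential Privacy

Protocols and blanket analyses for the shuffle model were developed in [2, 3]. Our basic component, a count hidden by Poisson noise messages, appears in [4]. These works use one privacy level, where the conflict above does not arise. The closest work is [1], whose framework we adopt.

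Our protocol can be viewed as a matrix mechanism [5] over the levels. Theorem 5 borrows the square-root factorization from continual counting [6] and the classical Hilbert-matrix argument for triangular truncation [7].

### 2.2 Segmented Privacy Preservation

Personalization by unequal sampling is due to Jorgensen et al. [8]. With a trusted curator, Fallah et al. [9] and Chaudhuri et al. [10] obtain estimators whose weights saturate at a threshold, and [10] proves minimax optimality up to a constant. Our benchmark is the frequency-dependent version of their formula. Their minimax weights are tuned to the largest variance, so Proposition 3 applies to them.

Later work treats budgets correlated with data [11], Gaussian means [12], and the gain over a single budget [13]. Choosing weights from a private pilot estimate appears in [14], for heterogeneous data. Proposition 1 is a standard score argument in the spirit of [15]. To our knowledge, the cost of serving all frequencies with one round of messages has not been studied for segmented privacy.

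## 3 Preliminaries

**Table 2.** List of notations.

| Notation | Description |
|---|---|
| $0<E_1<\dots<E_K\le1$ | privacy budgets |
| $k_i$ | level of user $i$ |
| $n_k\ge1$ | number of users at level $k$ |
| $\mu_k=n_kE_k$ | total budget of level $k$ |
| $M_t=\mu_1+\dots+\mu_t$ | cumulative budget, with $M_0=0$ |
| $w$, $v=w(1-w)$ | item frequency and its variance |

A *profile* is the list $(n_k,E_k)_{k\le K}$. Except in Section 5.4 there is one item. The bits $x_i$ are i.i.d. Bernoulli$(w)$ with $w\in[0,1/2]$, independently of the levels. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. Implied constants in Sections 3–5 are absolute.

### 3.1 Segmented Concentrated Privacy

We use truncated concentrated DP [16]. Fix $\alpha\ge2$.

**Definition 1.** Two laws are *$E$-close* if their Rényi divergences, in both directions, satisfy $D_\beta\le\beta E^2/2$ for $1<\beta\le\alpha/E$. A mechanism is *private* if changing $x_i$ always gives $E_{k_i}$-close outputs.

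Suppose $\alpha\ge1+\sqrt{2\ln(1/\delta)}$. The usual conversion [17] then gives segmented DP as defined in [1], with $\epsilon_k=E_k^2/2+E_k\sqrt{2\ln(1/\delta)}$. Conversely, pure $E_k$-DP at each level implies Definition 1 [18].

Our lower bounds use only $\beta=2$, which gives $\chi^2\le e^{E_k^2}-1$. Put $\rho=\sqrt{1+E_K^2}$. By Cauchy–Schwarz, $E_k$-close laws $P,P'$ satisfy
$$|\mathbb E_P\psi-\mathbb E_{P'}\psi|\le\rho E_k\sqrt{\operatorname{Var}_{P'}\psi}.\tag{1}$$

### 3.2 Blanket Protocols

**Definition 2.** In a *blanket protocol*, the analyzer sees the multiset
$$B\cup\mathcal R_{k_1}(x_1)\cup\dots\cup\mathcal R_{k_n}(x_n).$$
The blanket $B$ is an arbitrary data-independent random multiset, and the randomizers use independent coins. For each $k$, the laws of $B\cup\mathcal R_k(0)$ and $B\cup\mathcal R_k(1)$ must be $E_k$-close.

Such a protocol is private by post-processing. This is the framework of [1], with privacy certified from the blanket as in its Lemma 2. If users without the item send no input-dependent messages, the condition is also necessary for privacy.

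### 3.3 The Central Benchmark

Define
$$S(\tau)=\sum_kn_k\min(E_k,\tau),\qquad U(\tau)=\sum_kn_k\min(E_k,\tau)^2,$$
$$V(w)=\min_{0<\tau\le E_K}\frac{1+vU(\tau)}{S(\tau)^2}.$$
This is the error of a curator who releases $\sum_i\min(E_{k_i},\tau)x_i+\mathcal N(0,1)$, with $\tau$ tuned to the true $w$.

Let $\Phi(\tau)=\tau S(\tau)-U(\tau)=\sum_k\mu_k(\tau-E_k)_+$, and put
$$\tau_w=\max\{\tau\le E_K:\ v\Phi(\tau)\le1\}\in[E_1,E_K].$$
For other real $w$, define $\tau_w$ by first clipping $w$ to $[0,1/2]$.

**Lemma 1.**

(a) If $|a_i|\le E_{k_i}$ for all $i$, then $V(w)(\sum_ia_i)^2\le1+v\sum_ia_i^2$.

(b) The threshold $\tau_w$ attains $V(w)$, and $w\tau_wS(\tau_w)\le2(1+vU(\tau_w))$.

(c) For $0<u\le u'$ we have $\tau_{u'}\le\tau_u\le(u'/u)\tau_{u'}$. Also $\tau_u=E_K$ for $u\le w_0:=1/(E_KM_K)$.

*Proof.* (a) Assume $a\neq0$. Choose $\tau$ with $S(\tau)=\sum|a_i|$, and put $b_i=\min(E_{k_i},\tau)$. Summing $a_i^2-b_i^2\ge2\tau(|a_i|-b_i)$ gives $\sum a_i^2\ge U(\tau)$.

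(b) The objective has derivative $2S'(v\Phi-1)/S^3$. The inequality follows from $v\Phi(\tau_w)\le1$ and $w\le2v$.

(c) The variances belonging to $u$ and $u'$ have ratio between $1$ and $u'/u$. The function $\Phi$ is convex and nondecreasing, with $\Phi(0)=0$. This gives the first claim. The second follows from $\Phi(E_K)\le E_KM_K$. ∎

Let $I(w)$ be the Fisher information of a mechanism's output. The output density is a polynomial in $w$, so the usual regularity conditions hold.

**Proposition 1.** Every private mechanism, even with a trusted curator, has $I(w)\le\rho^2/V(w)$ for $0<w\le1/2$.

*Proof.* Assume $I(w)>0$. Let $\psi$ be the score, normalized to variance $1$, and put $a_i=\mathbb E[\psi\mid x_i=1]-\mathbb E[\psi\mid x_i=0]$. Write $X$ for the dataset. Differentiating the product measure and applying Bessel's inequality give
$$\sqrt{I(w)}=\sum_ia_i,\qquad v\sum_ia_i^2\le\operatorname{Var}\mathbb E[\psi\mid X]=1-\sigma^2,\tag{2}$$
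where $\sigma^2=\mathbb E\operatorname{Var}(\psi\mid X)$.

Apply (1) to $X$ and its neighbor at $i$, and average over $X$. This gives $|a_i|\le\rho\sigma E_{k_i}$. Lemma 1(a), applied to $a_i/(\rho\sigma)$, yields $V(w)I(w)\le\rho^2\sigma^2+v\sum a_i^2\le\rho^2$. ∎

Thus every unbiased estimator has variance at least $V(w)/\rho^2$. For arbitrary estimators we use the van Trees inequality [19]. On any interval $J\subset(0,1)$,
$$\sup_{w\in J}\mathbb E(\hat w-w)^2\ge\Big(\sup_{w\in J}I(w)+4\pi^2/|J|^2\Big)^{-1}.\tag{3}$$

## 4 A Frequency-adaptive Aggregation Framework

### 4.1 Design Goals

The *ratio* of a protocol on a profile is
$$\sup_{0\le w\le1/2}\ \mathbb E(\hat w-w)^2/V(w).$$
The protocol may depend on the profile, which is collected in the first round of [1]. Neither the randomizers nor the analyzer may depend on $w$.

The *price* of a class of protocols with $K$ levels is
$$\lim_{\eta\to0}\ \sup_{\text{profiles with }E_K\le\eta}\ \inf_{\text{protocols}}\ \text{ratio}.$$

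### 4.2 Overall Procedures

**Step 1: Prefix statistics.** Obtain $Y_1,\dots,Y_K$ with $\mathbb EY_t=wM_t$, where $Y_t$ uses only the $t$ most conservative levels. Set $Y_0=0$.

**Step 2: Thresholded estimators.** For $\tau\in[E_1,E_K]$, put
$$\kappa_k=\min(1,\tau/E_k),\qquad Y(\tau)=\sum_k\kappa_k(Y_k-Y_{k-1}),\qquad\hat w(\tau)=\frac{Y(\tau)}{S(\tau)}.$$
Each $\hat w(\tau)$ is unbiased.

**Step 3: Choosing the threshold.** Given a pilot estimate $\tilde w$, output $\hat w(\tau_{\tilde w})$.

### 4.3 The Cost of Estimating the Threshold

The pilot need not be independent of the $Y_t$.

**Lemma 2.** Suppose that, whenever $E_t\le\tau\le E_K$, the centered $L^{16}$ norms of $Y_t$ and $Y(\tau)$ are at most $A\sqrt{1+w\tau S(\tau)}$. Suppose also that $\|\tilde w-w\|_{16}\le A\sqrt{1+wE_KM_K}/M_K$. Then
$$\|\hat w(\tau_{\tilde w})-\hat w(\tau_w)\|_2=O(A^2E_K+A^3E_K^2)\sqrt{V(w)}.$$

*Proof.* Put
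$$\bar w=\max(w,w_0),\quad u=\max(\tilde w,w_0),\quad\Delta=\frac{|\tilde w-w|}{\bar w},\quad R=\max\Big(\frac u{\bar w},\frac{\bar w}u\Big)-1.$$
By Lemma 1(c), the two thresholds differ by a factor of at most $1+R$.

If $u\ge\bar w/2$, then $R\le2\Delta$. Otherwise $\Delta>1/2$, and $R\le\bar w/w_0\le4\Delta^2\bar w/w_0$. The pilot bound gives $\|\Delta\|_{16}\le AE_K\sqrt{2w_0/\bar w}$. Hence
$$\|R\|_8\le3AE_K+8A^2E_K^2.$$

For $E_t<\tau<E_{t+1}$ we have $\tau Y'=Y-Y_t$ and $\tau S'=S-M_t$. Therefore
$$\tau\hat w'(\tau)=\frac{(M_t/S(\tau))\,Y(\tau)-Y_t}{S(\tau)}.$$
This has mean zero, and $M_t\le S(\tau)$. Its $L^4$ norm is thus at most $2A\sqrt{\Psi(\tau)}$, where $\Psi=(1+w\tau S)/S^2$.

Since $S$ is nondecreasing and $S(\tau)/\tau$ is nonincreasing, Lemma 1(b) gives
$$\Psi(\tau_we^y)\le e^{2|y|}\Psi(\tau_w)\le3e^{2|y|}V(w).$$
Integrate the derivative between the two thresholds in the variable $y$. Minkowski's and Hölder's inequalities bound the required norm by
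$$4A\sqrt{3V(w)}\int_0^\infty e^y\Pr[R\ge e^y-1]^{1/4}\,dy\le8A\sqrt{3V(w)}\,\|R\|_8.$$
The last step uses $\Pr[R\ge x]^{1/4}\le\min(1,\|R\|_8^2/x^2)$. ∎

**Corollary 1.** A trusted curator achieves ratio $1+O(\sqrt{E_K})$ on every profile. Under pure segmented DP, it achieves ratio $O(1)$.

*Proof.* Let $\eta=\sqrt{E_K}/2$. First release $\tilde w=(\sum_iE_{k_i}x_i+\mathcal N(0,1/\eta))/M_K$. Define $Y_t=\sum_{k_i\le t}E_{k_i}x_i+G$, with a single $G\sim\mathcal N(0,1/(1-\eta))$. Then release only
$$Y(\tau_{\tilde w})=\sum_i\min(E_{k_i},\tau_{\tilde w})x_i+G.$$
Adaptive composition gives privacy. Bernstein's inequality verifies Lemma 2 with $A=O(\eta^{-1/2})$, and $\operatorname{Var}\hat w(\tau_w)\le V(w)/(1-\eta)$. For pure DP, use Laplace noise of scale $2$ in both releases. ∎

The curator returns to the data after seeing the pilot. A blanket protocol must supply all the $Y_t$ at once.

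## 5 A Protocol with Nested Blankets

Each message carries a tag $r\in[K]$. Tag $r$ has its own blanket, which is shared by levels $1,\dots,r$.

**Definition 3.** A *$C$-design* consists of nonnegative vectors $c_k,g_t\in\mathbb R^K$ of Euclidean norm at most $1$. The vector $c_k$ is supported on $\{k,\dots,K\}$ and $g_t$ on $\{1,\dots,t\}$. With $f=\sum_k\mu_kc_k$, we require
$$\langle f,g_t\rangle=M_t/\sqrt C\qquad\text{for all }t.$$

**Algorithm 1.** The parameters are a $C$-design and a number $\nu\ge\max(1,\alpha E_K)$. Put $\nu_r=\nu/E_r$ and $\theta=e^{\alpha E_K/\nu}\le e$.

1. Every user sends $\mathrm{Poi}(\theta\nu_r^2/n)$ blanket copies of each tag $r$.
2. A level-$k$ user with $x_i=1$ also sends $\mathrm{Poi}(E_kc_{kr}\nu_r)$ copies of each tag $r$.
3. From the shuffled counts $N_r$, the server computes $Z_r=(N_r-\theta\nu_r^2)/\nu_r$ and $Y_t=\sqrt C\langle g_t,Z\rangle$.
4. The server follows Section 4.2, with pilot $\tilde w=Y_K/M_K$.

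Since $\mathbb EZ=wf$, we have $\mathbb EY_t=wM_t$. In expectation, a user sends at most $\nu\sqrt K$ input-dependent messages. The entire blanket has expected size $\theta\nu^2\sum_rE_r^{-2}$.

### 5.1 Privacy Guarantees

**Theorem 1.** Algorithm 1 satisfies Definition 2.

*Proof.* For $y>-1$,
$$D_\beta\big(\mathrm{Poi}(b(1+y))\,\|\,\mathrm{Poi}(b)\big)=\frac{b\,((1+y)^\beta-1-\beta y)}{\beta-1}.$$
By Taylor's theorem, both divergences between $\mathrm{Poi}(b)$ and $\mathrm{Poi}(b+h)$ are at most $\frac{\beta h^2}{2b}(1+h/b)^\beta$.

For tag $r$, take $b=\theta\nu_r^2$ and $h=E_kc_{kr}\nu_r$. Then $h/b\le E_kE_K/\nu$, so $(1+h/b)^\beta\le\theta$ for $\beta\le\alpha/E_k$. The tag therefore contributes at most $\beta E_k^2c_{kr}^2/2$. The tags are independent, and $\|c_k\|\le1$. ∎

### 5.2 Utility Guarantees

**Theorem 2.** The square root of the ratio of Algorithm 1 is at most
$$\sqrt{C(\theta+2/\nu)}+O(C^{3/2}E_K).$$

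*Proof.* Fix $\tau$. Call a nonnegative vector $g$ *capped* if $\|(g(k),\dots,g(K))\|\le\kappa_k$ for every $k$.

With $\kappa_{K+1}=0$, we have $Y(\tau)=\sqrt C\langle g,Z\rangle$ for $g=\sum_t(\kappa_t-\kappa_{t+1})g_t$. This vector is capped, by the supports of the $g_t$. So is $g_t$ whenever $E_t\le\tau$.

For any capped $g$, a holder $i$ contributes to $\langle g,Z\rangle$ the mean
$$a_i=E_{k_i}\langle c_{k_i},g\rangle\le\min(E_{k_i},\tau).$$
One message with tag $r$ contributes $g(r)/\nu_r\le\tau/\nu$. The blanket, the data, and the input-dependent Poisson variables therefore give
$$\operatorname{Var}\langle g,Z\rangle\le\theta+vU(\tau)+w\tau S(\tau)/\nu.$$
By Lemma 1(b), $\operatorname{Var}\hat w(\tau_w)\le C(\theta+2/\nu)V(w)$.

For higher moments, let $|y|\le1$. The log moment generating function of the centered blanket part is at most $\theta y^2$. That of a holder's contribution, $\ell_i$, satisfies $|\ell_i-ya_i|\le y^2\tau a_i$, so $|\ell_i|\le2|y|a_i\le2$. Consequently
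$$\ln\big(1+w(e^{\ell_i}-1)\big)\le w(\ell_i+2\ell_i^2)\le wya_i+9wy^2\tau a_i.$$
The centered log moment generating function of $\langle g,Z\rangle$ is thus at most $9y^2(1+w\tau S(\tau))$.

Taking $y=\pm(1+w\tau S(\tau))^{-1/2}$ bounds its centered $L^{16}$ norm by $O(\sqrt{1+w\tau S(\tau)})$. Lemma 2 now applies with $A=O(\sqrt C)$. Every design has $C\ge1$, which gives the stated error term. ∎

### 5.3 Optimize Protocol Parameters

For $C>0$, consider the recursion
$$q_0=1,\qquad q_t=\sqrt{\frac1{1+C(1-q_{t-1})^2}-\frac1C}.\tag{4}$$
Let $C_K$ be the least $C$ for which the first $K$ radicands are nonnegative. The recursion comes from the identity
$$\min_x\Big[(1-(1-q)x)^2-\frac{1-x^2}C\Big]=\frac1{1+C(1-q)^2}-\frac1C.\tag{5}$$
The minimizer is $x^*(q)=C(1-q)/(1+C(1-q)^2)$, and $x^*(q)\le\sqrt C/2$.

**Lemma 3.** We have $C_1=1$, $C_2=4/3$, $C_3=25/16$, and $C_K<4$ for every $K$. Moreover,
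$$C_K=4-(4+o(1))(2\pi/K)^{2/3}.$$

*Proof.* At $C=4$, induction gives $q_t\ge1/2$. By continuity, $C_K<4$. For $C<4$ we have $x^*\in[0,1)$, so (5) shows that the radicands increase strictly with $C$. The three stated values give the sequences $(1,0)$, $(1,\frac12,0)$ and $(1,\frac35,\frac25,0)$, and hence are minimal.

Put $\gamma=1-C/4$ and $y=q_{t-1}-1/2$. Expanding (4) gives
$$q_{t-1}^2-q_t^2=\frac{(\gamma+Cy^2)^2}{C(1+C(1-q_{t-1})^2)}\ge\frac{\gamma^2}{20}.$$
Thus $C_K\to4$.

Now fix a small $y_0$ and let $\gamma\to0$. The number of steps with $|y|>y_0$ stays bounded. Every other step has length $(1+O(y_0+\gamma))(\gamma+4y^2)^2/8$. During such a step, $\gamma+4y^2$ changes by a factor $1+O(y_0+\gamma)$. Letting $y_0\to0$ afterwards, the number of steps before failure is
$$(1+o(1))\int_{\mathbb R}\frac{8\,dy}{(\gamma+4y^2)^2}=(2\pi+o(1))\gamma^{-3/2}.$$
Inverting this relation proves the expansion. ∎

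**Theorem 3.** Every profile has a $C_K$-design. Hence Algorithm 1 achieves ratio
$$C_K+O\big(E_K+(1+\alpha E_K)/\nu\big).$$

*Proof.* Take $C=C_K$ and $Q_0=0$, and define
$$p_t=(M_t^2-M_{t-1}^2)/C,\qquad Q_t=\sqrt{(Q_{t-1}+\mu_t)^2-p_t}.$$
Suppose $Q_{t-1}\ge q_{t-1}M_{t-1}$. Applying (5) with $x=M_{t-1}/M_t$ shows that $Q_t$ is real and $Q_t\ge q_tM_t$. By induction, all the $Q_t$ are defined.

Put $\lambda_t=p_t/(Q_{t-1}+\mu_t)^2\le1$. At tag $r$, each level $k\le r$ spends the fraction $\lambda_r$ of its remaining squared budget:
$$c_{kr}^2=\lambda_r\prod_{j=k}^{r-1}(1-\lambda_j).$$
Then $\|c_k\|\le1$. Unrolling $Q_t=\sqrt{1-\lambda_t}\,(Q_{t-1}+\mu_t)$ gives
$$f_r=\sqrt{\lambda_r}\,(Q_{r-1}+\mu_r)=\sqrt{p_r}.$$
So $(f_1,\dots,f_t,0,\dots,0)$ has norm $M_t/\sqrt C$. Let $g_t$ be its normalization, and apply Theorem 2. ∎

### 5.4 Set-valued Data

Suppose each user holds at most $s$ of $d$ items. Run Algorithm 1 for each item, with item labels on the messages and budgets $E_k/\sqrt{2s}$. Replacing a set changes at most $2s$ bits, so additivity of Rényi divergence gives privacy.

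Every item with $w_j\le1/2$ then has error at most the factor of Theorem 3 times
$$\min_\tau\frac{2s+w_j(1-w_j)U(\tau)}{S(\tau)^2}.$$
This is the benchmark for that item under the same division of the budget.

## 6 Lower Bounds and Comparisons

### 6.1 From Protocols to Vectors

Let $m$ be a positive vector with $m_1=1$. For a large integer $N$, define the profile $\Pi_N(m)$ by
$$E_k=N^{k-K-1},\qquad\Lambda=N^{K+2},\qquad n=\Lambda/E_1,\qquad n_k=\lfloor m_k\Lambda/E_k\rfloor\quad(k\ge2).$$
The remaining users are at level $1$. Then $\mu_k/\Lambda\to m_k$, while $n$ and the budgets do not depend on $m$.

The next lemma extracts the geometry of a design from any blanket protocol. At a suitable frequency, sampling noise erases every direction used by the levels above $t$.

**Lemma 4.** Fix such vectors $m^1,\dots,m^K$. Suppose that, for infinitely many $N$, one choice of blanket and randomizers has ratio at most $C$ on every $\Pi_N(m^t)$. The analyzer may depend on $t$. Then there are vectors $u_k,h_t$ in a Euclidean unit ball such that
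$$\langle u_k,h_t\rangle=0\quad(k>t),\qquad\sum_{k\le t}m^t_k\langle u_k,h_t\rangle\ge\frac1{\sqrt C}\sum_{k\le t}m^t_k.\tag{6}$$

*Proof.* Choose one representative user from each level. For $z\in\{0,1\}^K$, let $P_z$ be the law of $B\cup\mathcal R_1(z_1)\cup\dots\cup\mathcal R_K(z_K)$. Define
$$u_k=\frac1{\rho E_k}\Big(\frac{dP_{e_k}}{dP_0}-1\Big)\in L^2(P_0).$$
Definition 2 and post-processing give $\|u_k\|\le1$. These vectors do not depend on $t$.

Fix $t$ and work on $\Pi_N(m^t)$. Put $\bar m=\sum_{k\le t}m^t_k$ and $J=[N^{-t-3/2},2N^{-t-3/2}]$. For $w\in J$,
$$vn_kE_k^2=\Theta(N^{k-t-1/2}).\tag{7}$$
Apply Lemma 1(a) with weight $E_k$ on levels $k\le t$ and zero elsewhere. It gives $V(w)\le(1+o(1))(\Lambda\bar m)^{-2}$ on $J$. Since $\Lambda|J|\to\infty$, inequality (3) supplies a $w\in J$ with
$$\sqrt{I(w)}\ge(1-o(1))\,\Lambda\bar m/\sqrt C.\tag{8}$$

Let $\psi$ be the normalized score at this $w$. By symmetry, the coefficients in (2) take a common value $a_k$ on level $k$. From (2), (7) and (8),
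$$a_k/E_k\to0\quad(k>t),\qquad\sum_k\frac{\mu_k}\Lambda\,\frac{a_k}{E_k}\ge\frac{\bar m}{\sqrt C}-o(1).\tag{9}$$

Let $W$ be the input-dependent messages of all non-representatives, with Bernoulli$(w)$ inputs. Put $h_t(y)=\mathbb E\,\psi(y\cup W)$. Let $p(z)$ be the probability that the representatives hold $z$. Jensen's inequality gives
$$\sum_zp(z)\,\|h_t\|_{L^2(P_z)}^2\le1.$$
Since $p(0)\to1$, we have $\|h_t\|_{L^2(P_0)}\le1+o(1)$. Moreover,
$$a_k=\sum_{z:\,z_k=0}\frac{p(z)}{1-w}\big(\mathbb E_{P_{z+e_k}}h_t-\mathbb E_{P_z}h_t\big).$$

The term $z=0$ equals $(1-w)^{K-1}\rho E_k\langle u_k,h_t\rangle$. By (1) and Cauchy–Schwarz, the other terms total at most $2\rho E_k\sqrt{Kw}$ in absolute value. Hence
$$a_k/E_k=\langle u_k,h_t\rangle+o(1).$$
Pass to a subsequence on which the Gram matrix of all $2K$ vectors converges. By (9), vectors realizing the limit satisfy (6). ∎

### 6.2 Optimality of Nested Blankets

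**Theorem 4.** The price of blanket protocols with $K$ levels is exactly $C_K$.

*Proof.* The upper bound is Theorem 3 with $\nu\to\infty$.

Let $C<C_K$, and let $T\le K$ be the first step at which (4) has a negative radicand. Choose $m$ whose partial sums satisfy
$$\bar m_{t-1}/\bar m_t=x^*(q_{t-1})\qquad(t\le T).$$
This is possible because $x^*(q_0)=0$ and $0<x^*(q_{t-1})<1$ for $2\le t\le T$. Choose the later coordinates to be any positive numbers.

Suppose the price is below $C$. Apply Lemma 4 with every $m^t=m$. Put $F_t=\sum_{k\le t}m_ku_k$. By (6), the number
$$Q_t=\sqrt{\|F_t\|^2-\bar m_t^2/C}$$
is real. Since $u_t\perp h_{t-1}$, Bessel's inequality and (6) give $\langle F_{t-1},u_t\rangle\le Q_{t-1}$. This also holds for $t=1$, with $F_0=0$ and $Q_0=0$. Expanding $\|F_t\|^2$ yields
$$Q_t^2\le(Q_{t-1}+m_t)^2-(\bar m_t^2-\bar m_{t-1}^2)/C.$$
By (5) and the choice of $m$, induction gives $Q_t\le q_t\bar m_t$ for $t<T$. It then gives $Q_T^2<0$, a contradiction. ∎

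### 6.3 Effects of the Level Histogram

Call a protocol *oblivious* if its blanket and randomizers depend only on $n$ and the budgets. Its analyzer may still use $(n_k)$, and its ratio is maximized over $(n_k)$. This models sending the levels and the data in the same round.

**Theorem 5.** The price $C_K^{\rm obl}$ of oblivious blanket protocols satisfies
$$\frac{\ln K-1}\pi\le\sqrt{C_K^{\rm obl}}\le\frac{\ln K+5}\pi.$$

*Proof.* Let $\gamma_j=4^{-j}\binom{2j}j$ for $j\ge0$, and let $\gamma_j=0$ otherwise. Put $\Gamma=\sum_{j=0}^{K-1}\gamma_j^2$. Since $\gamma_j^2\le1/(\pi j)$ for $j\ge1$, we have $\Gamma\le(\ln K+5)/\pi$.

Take $c_{kr}=\gamma_{r-k}/\sqrt\Gamma$ and $g_t(r)=\gamma_{t-r}/\sqrt\Gamma$. The generating function of $(\gamma_j)$ is $(1-x)^{-1/2}$, so $\langle c_k,g_t\rangle=1/\Gamma$ for $k\le t$. This is a $\Gamma^2$-design for every profile, and Theorem 2 gives the upper bound.

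For the lower bound, let $C>C_K^{\rm obl}$. Apply Lemma 4 with $m^t_k$ proportional to $1/|t-k+\frac12|$. Rescale each inequality in (6) and sum over $t$:
$$\sum_{t,k}\frac{\langle u_k,h_t\rangle}{t-k+\frac12}\ge\frac1{\sqrt C}\sum_{t=1}^K\ln(2t+1)\ge\frac{K(\ln K-1)}{\sqrt C}.$$
The terms with $k>t$ may be included on the left because they vanish.

The numbers $1/(j+\frac12)$ are the Fourier coefficients of $\pi ie^{-ix/2}$ on $(0,2\pi)$. Their Toeplitz matrix therefore has norm at most $\pi$, and the left side is at most $\pi K$. ∎

### 6.4 Effects of Sharing Nothing or Everything

**Proposition 2.** Running an independent blanket protocol for each level, and combining the transcripts arbitrarily, has price $K$.

*Proof.* The vectors $c_k=e_k$ and $g_t=K^{-1/2}(e_1+\dots+e_t)$ form a $K$-design with one tag per level.

Conversely, take the profile $\Pi_N(1,\dots,1)$. Fisher information adds over independent transcripts. Proposition 1, applied to each level, gives $I(w)\le(1+o(1))K\Lambda^2$. Inequality (8) with $t=K$ forces $C\ge K$. ∎

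An estimator has *fixed weights* if $\mathbb E[\hat w\mid X]=\sum_i\omega_ix_i$ for constants with $\sum_i\omega_i=1$. Given exact level counts, the estimator of [1] has this form for every choice of sampling rates and blanket size.

**Proposition 3.** There are two-level profiles on which every private fixed-weight estimator has ratio $\Omega(n^{1/3})$, even with a trusted curator.

*Proof.* Take $(n_1,E_1)=(l^6,l^{-3})$ and $(n_2,E_2)=(l^4,1)$. Lemma 1(a) gives $V(0)\le l^{-8}$ and $V(1/2)\le\frac54l^{-6}$.

If level $1$ has total weight at least $1/2$, then some user there has $\omega_i\ge l^{-6}/2$. By (1), the variance at $w=0$ is at least $\omega_i^2/(2E_1^2)\ge l^{-6}/8$.

Otherwise level $2$ has total weight above $1/2$. The variance at $w=1/2$ is then at least $\frac14\sum_i\omega_i^2\ge l^{-4}/16$.

In both cases the ratio is at least $l^2/20$, and $n\le2l^6$. ∎

## 7 Conclusion

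Privacy segments should share their blankets in a nested pattern. One round of data messages then serves all frequencies within the factor $C_K<4$, which is optimal among blanket protocols for small budgets. Counting the levels beforehand, as proposed in [1], is what keeps this factor bounded as $K$ grows.

**Discussion on Practicality.** The gain over fixed weights requires widely spread budgets. When all budgets are comparable, as in the experiments of [1], fixed weights already achieve a constant ratio. Our lower-bound profiles are very large, and we have not run experiments. The protocol satisfies segmented $(\epsilon,\delta)$-DP, but the exact constants are proved only for Definition 1. As in [1], the accuracy analysis assumes that data and level choices are independent.
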